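\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\def\DPP{\mathrm{DPP}}\def\VS{\mathrm{VS}}\def\nnz{\mathrm{nnz}}
\def\poly{\mathrm{poly}}\def\tr{\mathrm{tr}}\def\diag{\mathrm{diag}}
\def\E{\mathbb E}\def\R{\mathbb R}\def\one{\mathbf 1}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\G{\mathbf G}\def\Hb{\mathbf H}\def\I{\mathbf I}\def\K{\mathbf K}
\def\Lb{\mathbf L}\def\M{\mathbf M}\def\Pb{\mathbf P}\def\U{\mathbf U}
\def\V{\mathbf V}\def\X{\mathbf X}\def\Z{\mathbf Z}\def\Sh{\widehat S}

\title{Determinantal point processes below the matrix multiplication barrier\\
via batched intermediate sampling}
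\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of sampling from a determinantal point process (DPP) on $n$ items has two
parts: preprocessing, paid once, and a cost paid for every sample. The best known
cost per sample of size $k$ is $\widetilde O(k^\omega)$, where $\omega$ is the
exponent of matrix multiplication. This has been proposed as a barrier, because it is
the time needed to evaluate the probability of the output. We show that the barrier is
real for the first sample, but not for the later ones.
(1)~In the arithmetic model, one sample from the DPP of a $d\times d$ matrix requires
$\Omega(d^\omega)$ operations, even with total variation error $1/4$.
(2)~For every $\epsilon>0$, after polynomial preprocessing, any number of exact
independent samples can be drawn at a cost of $O(n^{1+\epsilon}k)$ each. This lowers
the worst-case sampling cost from $n^\omega$ to $n^{2+\epsilon}$.
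(3)~For every kernel with unit diagonal, the cost falls to $O(n^{5/3+\epsilon})$, with
inverse polynomial error. For well-conditioned kernels, exact samples cost
$O(n^{1+\epsilon})$. The bounds in (3) would be improvements even if $\omega=2$.
Our sampler never updates a matrix. It only multiplies one fixed matrix by vectors,
so independent runs can share their arithmetic without sharing any randomness.
\end{abstract}

\section{Introduction}\label{s:intro}
A determinantal point process is a random subset whose probabilities are given by
principal minors of a matrix. Such processes originate in physics \citep{macchi} and
are now a standard tool in machine learning \citep{kt} and numerical linear algebra
\citep[see][]{ekn}. Many of their uses call for a long sequence of samples from one
distribution:
\begin{enumerate}
\item \textit{Monte Carlo estimation}, where accuracy grows with the number of
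independent samples.
\item \textit{Stochastic optimization}, where every iteration needs a new diverse batch.
\item \textit{Simulation of free fermions}, where every measurement of a fixed state is
a new sample, and the number of particles is typically proportional to the number of sites.
\end{enumerate}

For $\X\in\R^{n\times d}$ with $d\le n$, the distribution $\DPP(\X)$ assigns to
$S\subseteq[n]=\{1..n\}$ the probability
\[
\Pr(S)=\frac{\det(\X_S\X_S^\top)}{\det(\I+\X\X^\top)},
\]
where $\X_S$ consists of the rows indexed by $S$. \citet{der19} asked how small the
preprocessing cost and the sampling cost can be. He obtained
$O(\nnz(\X)\log n)+\poly(d)$ and $\poly(d)$, respectively, by first drawing an
intermediate sample that does not distort the target. This line of work led to the
approximate sampler of \citet{alv}, which spends $\widetilde O(k^\omega)$ operations on a
sample of size $k$. They suggested that this might be optimal, since it is the cost of
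computing the single determinant $\det(\X_S\X_S^\top)$. We prove:
\begin{enumerate}
\item a sampling cost of $O(n^{1+\epsilon}k)$, with exact and independent samples, for
every DPP and $k$-DPP;
\item a subquadratic sampling cost for every kernel with unit diagonal;
\item a lower bound of $\Omega(d^\omega)$ on preprocessing plus the first sample.
\end{enumerate}
For samples of linear size, the first bound is $O(n^{2+\epsilon})$, whereas the best
announced bound on $\omega$ is $9/4$ \citep{openai}. If $\omega>2$, then later samples
are polynomially cheaper than the first one can ever be.

The gain comes from the following observation. Multiplying an $n\times n$ matrix by one
vector takes $n^2$ operations. Multiplying it by $n^a$ vectors, for a large constant $a$,
takes only $n^{1+\epsilon}$ operations per vector \citep{lr}. Classical DPP samplers
cannot use this, because they condition on their earlier choices by updating a matrix,
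and so each run soon has a matrix of its own. We need a sampler whose entire state is a
few vectors. Ours generates noisy copies $\sigma^1,\sigma^2,\ldots\in\{\pm1\}^n$ of a
sample $S$ that has not been drawn yet, and draws $S$ last:
\[
\overbrace{\sigma^1,\dots,\sigma^J}^{\text{intermediate samples}}
\quad\text{and}\quad
S\sim\Pr(\,\cdot\mid\sigma^1,\dots,\sigma^J)
\qquad\Longrightarrow\qquad S\sim\DPP(\X).
\]
Conditioning on noisy copies only rescales the rows of $\X$. Each copy can be read off
the fixed point of a contraction. After $J=O(\log n)$ copies, $S$ is their majority vote
except with a tiny probability, which we correct for exactly.

Section~\ref{s:background} reviews earlier work and Section~\ref{s:main} states the
algorithm and the results. Section~\ref{s:noisy} studies the intermediate distribution.
Sections~\ref{s:correct} and~\ref{s:efficient} prove the upper bounds, and
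Section~\ref{s:lower} proves the lower bound.

\section{Background and related work}\label{s:background}
We use the following standard notions \citep[see][]{kt}, and assume $n\geq2$ throughout.

\medskip\noindent\textbf{$\Lb$-ensemble} \ For a p.s.d.\ matrix $\Lb\in\R^{n\times n}$,
this is the distribution $\Pr(S)=\det(\Lb_{S,S})/\det(\I+\Lb)$. It equals $\DPP(\X)$ when
$\Lb=\X\X^\top$. Conditioning it on $|S|=k$ gives the \emph{$k$-DPP}.

\medskip\noindent\textbf{Marginal kernel} \ A random set has marginal kernel $\K$ if
$\Pr(T\subseteq S)=\det(\K_{T,T})$ for all $T$. The kernel determines the distribution.
An $\Lb$-ensemble has $\K=\I-(\I+\Lb)^{-1}$. All of our kernels are symmetric with
$0\preceq\K\preceq\I$, so $\|2\K-\I\|\le1$ in spectral norm.

\medskip\noindent\textbf{Cost model} \ A program has real registers. At unit cost it can
add, subtract, multiply, divide, load a constant, draw a uniform number from $[0,1]$, or
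branch on a sign. Division by zero stops it. Indices and the output set are discrete, and
they depend on real data only through branches. The upper and lower bounds are both in
this model.

\subsection{Previous sampling algorithms}
Table~\ref{tab} lists known sampling costs; see \citet{ko} for a recent account of the
closely related volume sampling algorithms. When $k$ is proportional to $n$, every
earlier entry is at least $n^\omega$.

\begin{table}[h]\centering\small
\begin{tabular}{l|l|l}
&sampling cost&guarantee\\\hline\hline
\citet{hkpv}&$nk^2$&exact\\
\citet{der19}&$d^3k$&exact\\
\citet{bta}&$nk+k^3$&exact\\
\citet{poulson}, with fast multiplication&$n^\omega$&exact\\
\citet{alv}&$k^\omega$&error $1/\poly(n)$\\\hline
\textbf{this paper}&$n^{1+\epsilon}k$&exact\\
\textbf{this paper}, $\tr(\Lb)\le n$&$n^{5/3+\epsilon}$&error $1/\poly(n)$
\end{tabular}
\caption{Cost of a sample of size $k$ after polynomial preprocessing, omitting
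subpolynomial factors. Error is in total variation.}\label{tab}
\end{table}

Several of our tools have older sources. Revealing a sample through noisy observations is
a form of stochastic localization \citep{eldan}, which \citet{walks} applied to parallel
DPP sampling. Producing a determinant as the Jacobian of a change of variables is the
idea behind the Nicolai map in physics \citep{nicolai}. Computing a determinant from
matrix-vector products goes back to \citet{wiedemann}. The algebraic core of our lower
bound is due to \citet{andrews}, building on \citet{af}.

\subsection{Volume sampling and the mixture decomposition}\label{s:mixture}
For $\V\in\R^{n\times k}$ of rank $k$, \emph{volume sampling} $\VS(\V)$ gives each set of
size $k$ the probability $\det(\V_S)^2/\det(\V^\top\V)$. Its marginal kernel is the
projection $\V(\V^\top\V)^{-1}\V^\top$. There are two classical reductions to it.

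First, let $\V$ be $\X$ with the $d\times d$ identity appended below it. The upper left
block of the projection is $\X(\I+\X^\top\X)^{-1}\X^\top$, the kernel of $\DPP(\X)$. So
$S\sim\VS(\V)$ implies $S\cap[n]\sim\DPP(\X)$.

Second, let $\X\X^\top=\U\diag(\lambda)\U^\top$ be an eigendecomposition. Put each $i$
into a set $T$ independently with probability $\lambda_i/(1+\lambda_i)$, and let $\V$
consist of the columns of $\U$ indexed by $T$. Then $S\sim\VS(\V)$ has the law $\DPP(\X)$
\citep{hkpv}. For the $k$-DPP, $T$ is instead a set of size $k$ with probability
proportional to $\prod_{i\in T}\lambda_i$, which can be drawn in $O(nk)$ operations
\citep{kt}.

\subsection{Matrix multiplication}
We rely on two published results.
\begin{fact}[\citealp{lr}]\label{f:lr}
For every $\epsilon>0$ there is an integer $a$ such that an $n\times n$ matrix can be
multiplied by an $n\times n^a$ matrix in $O(n^{a+1+\epsilon})$ operations.
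\end{fact}
A complex trilinear form has \emph{border rank} at most $R$ if it is a limit of sums of $R$
rank-one forms. This is a Zariski closed condition, and it is preserved when the three
arguments are restricted to subspaces.
\begin{fact}[\citealp{bini}; see {\citealp[Chapter 15]{bcs}}]\label{f:bini}
The trilinear form $\tr(\A\B\C)$ on $m\times m$ matrices has border rank at least
$m^\omega$. The exponent $\omega$ is the same over the real and the complex numbers.
\end{fact}

\section{Main results}\label{s:main}
Let $\mu$ be either $\VS(\V)$ or an $\Lb$-ensemble. For an integer vector $h$, define
\[
\mu_h(S)\ \propto\ \mu(S)\prod_{i\in S}4^{h_i},\qquad\qquad
\D=\diag(2^{h_1},\dots,2^{h_n}).
\]
Then $\mu_h$ is $\VS(\D\V)$ or the $(\D\Lb\D)$-ensemble, with marginal kernel
\begin{equation}\label{eq:Kh}
\K_h=\D\V(\V^\top\D^2\V)^{-1}\V^\top\D\qquad\text{or}\qquad
\K_h=\I-(\I+\D\Lb\D)^{-1},
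\end{equation}
respectively. Let $\tau(x)$ be the distance from $x$ to the nearest even integer. It is
$1$-Lipschitz and has slope $\tau'(x)=\pm1$ away from the integers. We apply $\tau$ and
$\tau'$ to vectors coordinatewise.

\begin{algorithm}[h]
\caption{Intermediate sample}\label{alg:noisy}
\begin{algorithmic}[1]
\STATE \textbf{input:} a routine that approximates products with $\C\in\R^{n\times n}$,
where $\|\C\|\le\frac35$
\STATE sample $\xi$ uniformly from $[0,2)^n$, and set $u\leftarrow\xi$, \ $\theta\leftarrow n$
\REPEAT
\STATE compute $v$ such that $\|v-\C\tau(u)\|\le\theta/5$
\STATE $u\leftarrow\xi-v$, \ $\theta\leftarrow\frac45\theta$
\UNTIL{every $u_i$ is at distance more than $\theta$ from the integers}
\RETURN $\tau'(u)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Exact sample from $\mu$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $h\leftarrow0$
\FOR{$j=1..J$}
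\STATE $\sigma^j\leftarrow$ output of Algorithm~\ref{alg:noisy} for
$\C=\frac35(2\K_h-\I)$, \quad $h\leftarrow h+\sigma^j$
\ENDFOR
\STATE $\Sh\leftarrow\{i:h_i>0\}$
\STATE with probability $\mu_h(\Sh)$, \textbf{return} $\Sh$\label{line:accept}
\STATE otherwise \textbf{return} a sample from $\mu_h$ conditioned on
$S\ne\Sh$\label{line:slow}
\end{algorithmic}
\end{algorithm}

The full sampler runs polynomially many copies of Algorithm~\ref{alg:main} side by side.
We say that a distribution has \emph{sampling cost} $t$ if, after $\poly(n)$ operations
of preprocessing, a program can answer an unlimited sequence of requests with independent
samples from exactly that distribution, and each request costs at most $t$ operations in
expectation. The program keeps its state between requests. In particular, $N$ samples
cost $\poly(n)+Nt$ in expectation, for every $N$. Below, the degree of $\poly(n)$ and the
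hidden constants may depend on the constants $\epsilon$ and $c$.

\begin{theorem}\label{t:main}
Fix $\epsilon>0$. For every $\X\in\R^{n\times d}$, the sampling cost of $\DPP(\X)$ is
$O(n^{1+\epsilon}d)$. If an eigendecomposition of $\X\X^\top$ is supplied, then:
\begin{enumerate}
\item $\DPP(\X)$ has sampling cost $O(n^{1+\epsilon}\bar s)$, where
$\bar s=\max\{1,\E|S|\}$;
\item the $k$-DPP has sampling cost $O(n^{1+\epsilon}k)$, for $1\le k\le\mathrm{rank}(\X)$.
\end{enumerate}
The value $\det(\X_S\X_S^\top)$ can be returned with each sample within the same bounds.
\end{theorem}

\begin{theorem}\label{t:spectral}
Fix $\epsilon>0$ and $c\ge1$. Suppose that $\Lb$ has eigenvalues
$n^c\ge\lambda_1\ge\dots\ge\lambda_n\ge n^{-c}$. Then the $\Lb$-ensemble has sampling cost
$O(n^{1+\epsilon}\nu)$, where
\[
\nu=\min_{1\le j\le n}\Big(j+\sqrt{\lambda_j/\lambda_*}\Big),\qquad
\lambda_*=\max\{\lambda_n,\,1/n\}.
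\]
In particular, the cost is $O(n^{1+\epsilon}\sqrt\kappa)$ for condition number
$\kappa=\lambda_1/\lambda_n$.
\end{theorem}

\begin{theorem}\label{t:lower}
Suppose that on every input $\X\in\R^{d\times d}$ a program has expected cost at most $T$,
and its output is within total variation distance $1/4$ of $\DPP(\X)$. Then
$T\ge\frac1{72}\lfloor d/3\rfloor^\omega$.
\end{theorem}

Appending zero rows extends Theorem~\ref{t:lower} to every $n\ge d$. The first reduction
of Section~\ref{s:mixture} extends it to volume sampling from $2d$ rows. Its exponent is
attained for square matrices by the factorization-based sampler in Table~\ref{tab}.

The results have limits. Theorem~\ref{t:main} beats $k^\omega$ only when
$k>n^{1/(\omega-1)}$, which is $k>n^{4/5}$ for the exponent $9/4$. Whether $k^\omega$ can
be beaten when $n$ is a large power of $k$ remains open. Fact~\ref{f:lr} is asymptotic,
and we make no claim of practical speed. Finally, Theorem~\ref{t:lower} does not cover
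programs with exact square roots or rounding, or cost bounds that grow with the magnitude
of the entries.

\subsection*{Application: normalized kernels}
Gaussian, Laplace, Mat\'ern and cosine kernels all have $\Lb_{ii}=1$, whatever the data.
Their matrices can be singular, and their samples can have size proportional to $n$.

\begin{corollary}\label{c:normalized}
Fix $\epsilon>0$ and $c\ge1$. If $\Lb$ is p.s.d.\ and $\tr(\Lb)\le n$, then the
$\Lb$-ensemble is within total variation distance $n^{-c}$ of a distribution with sampling
cost $O(n^{5/3+\epsilon})$.
\end{corollary}
\begin{proof}
Let $\Lb'=\Lb+n^{-c-1}\I$. Then $\det(\Lb'_{S,S})\ge\det(\Lb_{S,S})$ and
$\det(\I+\Lb')\le\exp(n^{-c})\det(\I+\Lb)$. So each set keeps at least a $1-n^{-c}$
fraction of its probability, which gives the distance bound. Apply
Theorem~\ref{t:spectral} to $\Lb'$, with $c+1$ in place of $c$. Since
$\lambda_j(\Lb')\le2n/j$, the choice $j=\lceil n^{2/3}\rceil$ gives $\nu=O(n^{2/3})$.
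\end{proof}
For samples of linear size, this is less than the time needed to read the submatrix
$\Lb_{S,S}$. If in addition $\lambda_n$ is bounded below by a constant, then
$j=\lceil n^{1/3}\rceil$ gives exact samples at cost $O(n^{4/3+\epsilon})$.

\section{Noisy determinantal point processes}\label{s:noisy}
Encode a set $S$ by signs: $s_i=1$ if $i\in S$ and $s_i=-1$ otherwise.
\begin{definition}
A \emph{noisy copy} of $S$ is a vector $\sigma\in\{\pm1\}^n$ obtained by flipping each
$s_i$ independently with probability $\frac15$.
\end{definition}

If $S$ has marginal kernel $\K$, then for all $a,b\in\R^n$,
\begin{equation}\label{eq:gen}
\E\prod_{i=1}^n\big(a_i+b_i\one_{[i\in S]}\big)=\det\big(\diag(a)+\K\diag(b)\big),
\end{equation}
because both sides expand to
$\sum_T\det(\K_{T,T})\prod_{i\in T}b_i\prod_{i\notin T}a_i$.

\begin{lemma}\label{l:noisy}
Let $\sigma$ be a noisy copy of $S\sim\mu_h$, and let $\C=\frac35(2\K_h-\I)$. Then
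\begin{equation}\label{eq:law}
\Pr(\sigma)=2^{-n}\det\big(\I+\C\diag(\sigma)\big),
\end{equation}
and the law of $S$ given $\sigma$ is $\mu_{h+\sigma}$.
\end{lemma}
\begin{proof}
We have $\Pr(\sigma\mid S)=\prod_i\frac12(1+\frac35\sigma_is_i)$. Formula \eqref{eq:law}
is \eqref{eq:gen} with $a_i=\frac12(1-\frac35\sigma_i)$ and $b_i=\frac35\sigma_i$. As a
function of $S$, the same product is proportional to
\[
\prod_{i\in S}\frac{1+\frac35\sigma_i}{1-\frac35\sigma_i}=\prod_{i\in S}4^{\sigma_i},
\]
so the second claim follows from Bayes' rule.
\end{proof}

The determinant in \eqref{eq:law} is the Jacobian of a piecewise linear bijection of the
torus. This lets us sample $\sigma$ without evaluating it.

\begin{lemma}\label{l:torus}
Algorithm~\ref{alg:noisy} returns each $\sigma$ with probability \eqref{eq:law}. Its number
of iterations $N$ satisfies $\Pr(N>t)\le4n^2(4/5)^t$, and hence $\E[N^4]=O(\log^4n)$.
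\end{lemma}
\begin{proof}
Let $F(u)=u+\C\tau(u)$. For each $\xi\in\R^n$ the map $u\mapsto\xi-\C\tau(u)$ is a
contraction, so $F(u)=\xi$ has a unique solution $u^*$. Thus $F$ is a bijection of $\R^n$.
It commutes with translations by $2\mathbb Z^n$, so it induces a bijection of the torus
$\R^n/2\mathbb Z^n$.

Up to a null set, the torus is the union of $2^n$ open unit cubes $Q_\sigma$, on which
$\tau'=\sigma$. Since $F$ is Lipschitz, the image of that null set is null. On $Q_\sigma$
the map $F$ is affine with linear part $\I+\C\diag(\sigma)$, whose determinant is positive
because $\|\C\|<1$. As $\xi$ is uniform on the torus, every measurable
$E\subseteq Q_\sigma$ satisfies
\[
\Pr(u^*\bmod2\in E)=2^{-n}\mathrm{vol}\big(F(E)\big)
=2^{-n}\det\big(\I+\C\diag(\sigma)\big)\,\mathrm{vol}(E).
\]
So $\tau'(u^*)$ has law \eqref{eq:law}, and the fractional part of each $u_i^*$ is uniform.

The algorithm maintains $\|u-u^*\|\le\theta$. Initially
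$\|\xi-u^*\|=\|\C\tau(u^*)\|\le\sqrt n$, and an iteration leaves an error of at most
$\frac35\theta+\frac15\theta$. When the loop stops, no integer lies between $u_i$ and
$u_i^*$, so the output is $\tau'(u^*)$. If it does not stop at iteration $t$, then some
$u_i^*$ is within $2n(4/5)^t$ of an integer. For each $i$, this has probability at most
$4n(4/5)^t$.
\end{proof}
The coordinates of $u$ remain $O(n)$ in absolute value. So $\tau(u)$, $\tau'(u)$ and the
stopping test cost $O(n\log n)$ operations by binary search.

\section{Correctness of Algorithm \ref{alg:main}}\label{s:correct}
\begin{lemma}\label{l:correct}
The output $S$ of Algorithm~\ref{alg:main} has law $\mu$. Given $S$, the vectors
$\sigma^1,\dots,\sigma^J$ are independent noisy copies of $S$. Moreover, the value of $h$
after $j$ rounds satisfies, for every $i$,
\begin{equation}\label{eq:moments}
\E\big[2^{-s_ih_i}\big]=(4/5)^j\qquad\text{and}\qquad
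\E\big[4^{h_i}\,(1-(\K_h)_{ii})\big]\le1.
\end{equation}
\end{lemma}
\begin{proof}
Consider the experiment that draws $S\sim\mu$ first and then takes $J$ independent noisy
copies. By Lemma~\ref{l:noisy} and induction, the law of $S$ given the first $j$ copies is
$\mu_h$, where $h$ is their sum. The conditional law of the next copy is therefore
\eqref{eq:law}. By Lemma~\ref{l:torus}, the algorithm draws each copy from this
conditional law. Lines~\ref{line:accept} and~\ref{line:slow} together draw $S$ from
$\mu_h$. So $(S,\sigma^1,\dots,\sigma^J)$ has the same law in the algorithm as in the
experiment.

For a single copy, $\E[2^{-s_i\sigma_i}\mid S]=\frac45\cdot\frac12+\frac15\cdot2=\frac45$,
which gives the first identity. If $i\notin S$, then
$\E[4^{\sigma_i}\mid S]=\frac45\cdot\frac14+\frac15\cdot4=1$. Since $1-(\K_h)_{ii}$ is
the conditional probability that $i\notin S$, the second expectation in
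\eqref{eq:moments} equals $\E[4^{h_i}\one_{[i\notin S]}]=\Pr(i\notin S)$.
\end{proof}

\begin{lemma}\label{l:slow}
Line~\ref{line:slow} is reached with probability at most $n(4/5)^J$, and it can be
executed in $O(n^4)$ operations.
\end{lemma}
\begin{proof}
The line is reached exactly when $S\ne\Sh$, which requires $s_ih_i\le0$ for some $i$.
Markov's inequality and \eqref{eq:moments} give the probability bound.

To execute the line, form $\K_h$ explicitly. For $T\subseteq[i]$, formula \eqref{eq:gen}
expresses $\mu_h(S\cap[i]=T)$ as one determinant: take $(a_l,b_l)$ equal to $(0,1)$ on $T$,
to $(1,-1)$ on $[i]\setminus T$, and to $(1,0)$ elsewhere. Subtracting $\mu_h(\Sh)$ when
$\Sh\cap[i]=T$ gives the probability that $S\cap[i]=T$ and $S\neq\Sh$. We can thus decide
the items one at a time, using $O(n)$ determinants.
\end{proof}

\section{Efficiency of batched sampling}\label{s:efficient}
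Consider a procedure that has access to products of a fixed matrix $\B$, or of $\B^\top$,
with vectors of its choice, where $\B$ has at most $n$ rows and columns. Define the
\emph{weight} $W$ of a run by charging $n$ for each such product and $1$ for every other
operation. Write $\|W\|_2=(\E W^2)^{1/2}$.

\begin{lemma}\label{l:batch}
Fix $\epsilon>0$. If $\|W\|_2\le w$ for a known $w$ with $1\le w\le\poly(n)$, then the
output distribution of the procedure has sampling cost $O(n^\epsilon w)$.
\end{lemma}
\begin{proof}
Take $a$ from Fact~\ref{f:lr}. A \emph{batch} consists of $N=n^{a+2}$ copies of the
procedure with independent randomness. Let $W_1,\dots,W_N$ be their weights. To
\emph{process} a batch, we run each copy until it halts or its weight reaches $nw$.

A copy that needs a product waits in a queue. Whenever $n^a$ copies are waiting, two
rectangular multiplications serve all of them at cost $O(n^{1+\epsilon})$ per copy.
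Eventually fewer than $n^a$ copies still have to be run. We run these with ordinary
products, at cost $O(n)$ per unit of weight, for a total of
$O(n^a\cdot n\cdot nw)=O(Nw)$. So processing always takes $\poly(n)$ operations, and it
takes at most $Cn^\epsilon(Nw+\sum_qW_q)$ for some constant $C$.

The inequality $(y-b)_+\le y^2/(4b)$, valid for $b>0$, gives
\begin{equation}\label{eq:over}
\E(W-nw)_+\le\frac w{4n},\qquad\quad
\E\Big(\sum_qW_q-2Nw\Big)_+\le\frac{\mathrm{Var}(\sum_qW_q)}{4Nw}\le\frac w4.
\end{equation}

Preprocessing processes the first batch. A request then does two things.
\begin{enumerate}
\item It takes the next copy of the current batch, completes it with ordinary products if
necessary, and returns its output. By \eqref{eq:over}, the expected cost is $O(w)$.
\item It performs $3Cn^\epsilon w$ operations of processing the next batch. The last
request of a batch also finishes whatever remains. By \eqref{eq:over}, the expected
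remainder is $O(n^\epsilon w)$.
\end{enumerate}
Each copy receives exact products, and the outputs are returned in an order fixed in
advance. They are therefore independent and have the correct law.
\end{proof}

For line~\ref{line:accept} we need the following lemma, proven in Appendix~\ref{a:det}.
\begin{lemma}\label{l:det}
The determinant of a p.s.d.\ matrix $\M\in\R^{k\times k}$ can be computed, correctly with
probability one, from at most $k$ products with $\M$ and $O(k^2)$ other operations.
\end{lemma}

\subsection{Proof of Theorem \ref{t:main}}
Run Algorithm~\ref{alg:main} on $\mu=\VS(\V)$, where $\V\in\R^{n\times k}$, with
$J=\lceil45\ln n\rceil$. Then $(4/5)^J\le n^{-9}$. We bound its weight when products with
$\V$ and $\V^\top$ are charged $O(n)$.

A product with $\V^\top\D^2\V$ has weight $O(n)$. The conjugate gradient method solves a
system with this positive definite matrix exactly in at most $k$ steps \citep{hs}. By
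\eqref{eq:Kh}, an iteration of Algorithm~\ref{alg:noisy} therefore has weight
$O(nk+n\log n)$. By Lemma~\ref{l:torus} and the triangle inequality, the $J$ rounds
contribute $O(nk\log^3n)$ to $\|W\|_2$.

In line~\ref{line:accept}, $\mu_h(\Sh)=0$ unless $|\Sh|=k$. In that case
\[
\mu_h(\Sh)=\frac{\det\big((\D\V)_{\Sh}^\top(\D\V)_{\Sh}\big)}{\det(\V^\top\D^2\V)},
\]
which Lemma~\ref{l:det} computes with weight $O(nk)$. By Lemma~\ref{l:slow},
line~\ref{line:slow} is reached with probability at most $n^{-8}$, so it contributes $O(1)$
to $\|W\|_2$. Altogether $\|W\|_2=O(nk\log^3n)$.

Now apply the reductions of Section~\ref{s:mixture}. In the first, $\V$ has $d$ columns and
at most $2n$ rows, and products with it reduce to products with the fixed matrix $\X$. In
the second, $\V$ varies between runs, but it is always a set of columns of the fixed matrix
$\U$, so its products reduce to products with $\U$. (If $T$ is empty we return the empty
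set.) For $\DPP(\X)$ the number of columns $|T|$ is a sum of independent Bernoulli
variables, so $\E|T|^2\le2\bar s^2$ and $\|W\|_2=O(n\bar s\log^3n)$. In both reductions,
Lemma~\ref{l:det} gives $\det(\X_S\X_S^\top)$ with additional weight $O(n|S|)$.
Lemma~\ref{l:batch}, applied with $\epsilon/2$, completes the proof.\qed

\subsection{Proof of Theorem \ref{t:spectral}}
Run Algorithm~\ref{alg:main} on the $\Lb$-ensemble with $J=\lceil5(c+9)\ln n\rceil$, so
that $(4/5)^J\le n^{-c-9}$. The fixed matrix is $\Lb$. During preprocessing, we locate its
eigenvalues within a factor of two by computing the inertia of $\Lb-2^i\I$ for $O(\log n)$
integers $i$. This gives $\nu$ up to a constant factor, and a number
$x\in[\lambda_*/2,\lambda_*]$.

\paragraph{The linear systems.}
By \eqref{eq:Kh}, an iteration of Algorithm~\ref{alg:noisy} needs $\A^{-1}\tau(u)$ up to
error $\theta/6$, where $\A=\I+\D\Lb\D$. Since $\A\succeq\I$, a residual of norm
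$\theta/6$ certifies this. We run conjugate gradients with the diagonal preconditioner
$\Pb=\I+x\D^2$ until the residual is that small.

Let $\M=\Pb^{-1/2}\A\Pb^{-1/2}$. Since $\Pb^{-1}\preceq\I$ and
$\|\D\Pb^{-1/2}\|^2\le1/x$, the $j$th largest eigenvalue of $\M$ is at most
$1+\lambda_j/x$. For the other end of the spectrum, put
\[
\G=\D\A^{-1}\D=(\D^{-2}+\Lb)^{-1},\qquad Y=2+\tr(\G)/n.
\]
We have $\|\G\|\le\min\{1/\lambda_n,\tr(\G)\}$, so $x\|\G\|\le1+\tr(\G)/n$. Also
$\I\preceq\A$ and $\D^2\preceq\|\G\|\A$. Hence $\Pb\preceq Y\A$, that is,
$\M\succeq\I/Y$. Although $Y$ can be large, it is small on average in every round, by
\eqref{eq:moments}:
\[
\E\,\tr(\G)=\sum_i\E\big[4^{h_i}(1-(\K_h)_{ii})\big]\le n,\qquad\text{so}\qquad\E Y\le3.
\]

Let $j$ attain the minimum in the definition of $\nu$. All but at most $j-1$ eigenvalues of
$\M$ lie in the interval $[1/Y,\,1+\lambda_j/x]$, and the others lie above it. The ratio of
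its endpoints is $\kappa'=Y(1+\lambda_j/x)$. Following \citet{al}, take the degree $m$
Chebyshev polynomial of this interval, scaled to equal $1$ at $0$, and multiply it by
$1-z/\lambda$ for each eigenvalue $\lambda$ above the interval. These factors lie in $[0,1]$
on the interval. The product is thus at most $2e^{-2m/\sqrt{\kappa'}}$ in absolute value on
the whole spectrum. So $j+m$ conjugate gradient steps reduce the error in the $\A$-norm by
this factor.

Starting from zero, the initial error in that norm is at most $\sqrt n$. Also
$\|\A\|\le\poly(n)$, because $|h_i|\le J$. Therefore iteration $t$ of
Algorithm~\ref{alg:noisy} takes $O\big(\nu\sqrt Y(t+\log n)\big)$ steps, each of weight
$O(n)$. A call with $N$ iterations has weight $O\big(n\nu\sqrt Y\,N(N+\log n)\big)$. The
value of $Y$ is determined by $h$, and Lemma~\ref{l:torus} holds conditionally on $h$.
Hence the $J$ rounds contribute $O(n\nu\log^3n)$ to $\|W\|_2$.

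\paragraph{The final test.}
We have $1-(\K_h)_{ii}=4^{-h_i}\G_{ii}\le4^{-h_i}n^c$ and
$(\K_h)_{ii}\le(\D\Lb\D)_{ii}\le4^{h_i}n^c$. A union bound over the items gives
\[
\mu_h(\Sh)\ge1-\beta,\qquad\text{where}\quad\beta=n^c\sum_i4^{-|h_i|}.
\]
To execute line~\ref{line:accept}, draw a uniform $\zeta\in[0,1]$. If $\zeta\le1-\beta$,
return $\Sh$. Otherwise compute $\mu_h(\Sh)$ by Gaussian elimination, return $\Sh$ if
$\zeta\le\mu_h(\Sh)$, and go to line~\ref{line:slow} if not. The second case costs $O(n^4)$.
Since $4^{-|h_i|}\le2^{-s_ih_i}$, \eqref{eq:moments} shows that its probability is at most
$\E\beta\le n^{-8}$. Thus $\|W\|_2=O(n\nu\log^3n)$, and Lemma~\ref{l:batch} applied with
$\epsilon/2$ completes the proof.\qed

\section{The cost of the first sample}\label{s:lower}
We now prove Theorem~\ref{t:lower}. A sampler can tell a singular matrix from a nearby
nonsingular one, because only the second can produce the full set $[d]$. We show that it
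must then compute, in a limiting sense, a multiple of the determinant. The next lemma says
that this is expensive. It is a form of a theorem of \citet{andrews}, and
Appendix~\ref{a:alg} gives a short proof. Write $\bar f$ for the homogeneous part of highest
degree of a nonzero polynomial $f$, and let $m=\lfloor d/3\rfloor$. We may assume $m\geq1$.

\begin{lemma}\label{l:alg}
Let $f$ be a nonzero polynomial in the entries of a $d\times d$ matrix that is computed by
affine operations and at most $s$ multiplications. If $\det$ divides $\bar f$, then
$6s\ge m^\omega$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose that $72T<m^\omega$. Let $\X_0=\G\Hb$, where $\G\in\R^{d\times(d-1)}$ and
$\Hb\in\R^{(d-1)\times d}$ have independent Gaussian entries. We run the program on the two
inputs
\[
\X_t=t\X_0\qquad\text{and}\qquad\X'_t=t\X_0+\sqrt t\,\I,
\]
with the same random draws, and let $t\to\infty$.

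\emph{The outputs must differ.} Under $\DPP(\X)$, the set $[d]$ has probability
$\prod_i\gamma_i^2/(1+\gamma_i^2)$, where the $\gamma_i$ are the singular values of $\X$.
For $\X_t$ this is zero. Sylvester's identity gives
$\det(\X_0+\eta\I)=\eta\det(\Hb\G+\eta\I)$, and $\det(\Hb\G)\ne0$ almost surely. So for
fixed $\X_0$, the smallest singular value of $\X_0+\eta\I$ is $\Omega(\eta)$ as $\eta\to0$.
That of $\X_t'$ is therefore $\Omega(\sqrt t)$, and the probability of $[d]$ tends to one.
The program thus returns $[d]$ with probability at most $\frac14$ on $\X_t$, and at least
$\frac34-o(1)$ on $\X_t'$. The outputs differ with probability at least $\frac12-o(1)$.

\emph{The outputs must agree.} Fix the random draws, which then act as constants. There are
finitely many execution paths of at most $4T$ instructions. Along each of them, represent
every real value by a numerator and a denominator that are polynomials in the input. This
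takes at most three multiplications per instruction. We obtain a finite family of
polynomials, each computed with at most $12T$ multiplications, whose signs determine the
execution during its first $\lfloor4T\rfloor$ instructions.

Let $f$ be a nonzero member of the family. By Lemma~\ref{l:alg}, $\det$ does not divide
$\bar f$. Since $\det$ is irreducible, $\bar f$ does not vanish on all singular complex
matrices. So $\bar f(\G\Hb)$ is a nonzero polynomial in $(\G,\Hb)$, and
$\bar f(\X_0)\ne0$ almost surely. Both $t^{-\deg f}f(\X_t)$ and $t^{-\deg f}f(\X_t')$
converge to $\bar f(\X_0)$, so they have the same sign for all large $t$.

Averaging over the draws and using dominated convergence, the two runs follow the same path
for $\lfloor4T\rfloor$ instructions with probability $1-o(1)$. By Markov's inequality, the
run on $\X_t$ halts by then with probability at least $\frac34$. So the outputs differ with
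probability at most $\frac14+o(1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Anari et~al.(2022)]{alv}
N.~Anari, Y.~P. Liu, and T.-D. Vuong. Optimal sublinear sampling of spanning trees and
determinantal point processes via average-case entropic independence. In \emph{FOCS}, 2022.
arXiv:2204.02570.
\bibitem[Anari et~al.(2023)]{walks}
N.~Anari, Y.~Huang, T.~Liu, T.-D. Vuong, B.~Xu, and K.~Yu. Parallel discrete sampling via
continuous walks. In \emph{STOC}, 2023.
\bibitem[Andrews(2022)]{andrews}
R.~Andrews. On matrix multiplication and polynomial identity testing. In \emph{FOCS}, 2022.
\bibitem[Andrews and Forbes(2022)]{af}
R.~Andrews and M.~A. Forbes. Ideals, determinants, and straightening: proving and using
lower bounds for polynomial ideals. In \emph{STOC}, 2022.
\bibitem[Axelsson and Lindskog(1986)]{al}
O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate
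gradient method. \emph{Numerische Mathematik}, 48, 1986.
\bibitem[Barthelm\'e et~al.(2023)]{bta}
S.~Barthelm\'e, N.~Tremblay, and P.-O. Amblard. A faster sampler for discrete determinantal
point processes. In \emph{AISTATS}, 2023.
\bibitem[Bini(1980)]{bini}
D.~Bini. Relations between exact and approximate bilinear algorithms. Applications.
\emph{Calcolo}, 17, 1980.
\bibitem[Borel(1991)]{borel}
A.~Borel. \emph{Linear Algebraic Groups}. Springer, second edition, 1991.
\bibitem[B\"urgisser et~al.(1997)]{bcs}
P.~B\"urgisser, M.~Clausen, and M.~A. Shokrollahi. \emph{Algebraic Complexity Theory}.
Springer, 1997.
\bibitem[Derezi\'nski(2019)]{der19}
M.~Derezi\'nski. Fast determinantal point processes via distortion-free intermediate
sampling. In \emph{COLT}, 2019.
\bibitem[Eldan(2013)]{eldan}
R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization
scheme. \emph{Geometric and Functional Analysis}, 23, 2013.
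\bibitem[Epperly et~al.(2026)]{ekn}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear
algebra for scientific computing. arXiv:2610.38157, 2026.
\bibitem[Hestenes and Stiefel(1952)]{hs}
M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems.
\emph{Journal of Research of the National Bureau of Standards}, 49, 1952.
\bibitem[Hough et~al.(2006)]{hkpv}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag. Determinantal processes and
independence. \emph{Probability Surveys}, 3, 2006.
\bibitem[Kozyrev and Osinsky(2026)]{ko}
I.~Kozyrev and A.~Osinsky. Subset selection for matrices by volume sampling.
arXiv:2610.08576, 2026.
\bibitem[Kulesza and Taskar(2012)]{kt}
A.~Kulesza and B.~Taskar. Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5, 2012.
\bibitem[Lotti and Romani(1983)]{lr}
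G.~Lotti and F.~Romani. On the asymptotic complexity of rectangular matrix multiplication.
\emph{Theoretical Computer Science}, 23, 1983.
\bibitem[Macchi(1975)]{macchi}
O.~Macchi. The coincidence approach to stochastic point processes. \emph{Advances in Applied
Probability}, 7, 1975.
\bibitem[Nicolai(1980)]{nicolai}
H.~Nicolai. On a new characterization of scalar supersymmetric theories. \emph{Physics
Letters B}, 89, 1980.
\bibitem[OpenAI(2026)]{openai}
OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint,
github.com/openai/math, 2026.
\bibitem[Poulson(2020)]{poulson}
J.~Poulson. High-performance sampling of generic determinantal point processes.
\emph{Philosophical Transactions of the Royal Society A}, 378, 2020.
\bibitem[Wiedemann(1986)]{wiedemann}
D.~Wiedemann. Solving sparse linear equations over finite fields. \emph{IEEE Transactions on
Information Theory}, 32, 1986.
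\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{l:det}}\label{a:det}
Draw $r$ and $b$ independently and uniformly from $[1,2]^k$, and let
$\A=\diag(r)\M\diag(r)$. Run the Lanczos recurrence from $v_0=b$:
\[
v_{j+1}=(\A-\alpha_j\I)v_j-\beta_jv_{j-1},\qquad
\alpha_j=\frac{v_j^\top\A v_j}{v_j^\top v_j},\qquad
\beta_j=\frac{v_j^\top v_j}{v_{j-1}^\top v_{j-1}},
\]
where the last term is omitted for $j=0$. The vectors $v_j$ are orthogonal, and
$v_j=p_j(\A)b$ for monic polynomials $p_j$ of degree $j$ that obey the same recurrence. Stop
at the first $l\le k$ with $v_l=0$, and return $(-1)^lp_l(0)/\prod_ir_i^2$. The cost is as
claimed.

Suppose that $\M$ is singular. Given $r$, let $z$ be a nonzero vector in the kernel of $\A$.
Then $0=z^\top v_l=p_l(0)\,z^\top b$, and $z^\top b\ne0$ almost surely. So we return zero.

Suppose that $\M$ is positive definite. For $r_j=t^j$ with $0<t<1$, the $j$th largest
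eigenvalue of $\A$ lies between $\lambda_{\min}(\M)t^{2j}$ and $\lambda_{\max}(\M)t^{2j}$.
The eigenvalues are thus distinct when $t$ is small. It follows that
$\det[b,\A b,\dots,\A^{k-1}b]$ is a nonzero polynomial in $(r,b)$, so it is nonzero almost
surely. Then $l=k$, and $p_k$ is the only monic polynomial of degree $k$ with $p_k(\A)b=0$.
By the Cayley--Hamilton theorem it is the characteristic polynomial of $\A$. Hence
$(-1)^kp_k(0)=\det(\M)\prod_ir_i^2$.\qed

\section{Proof of Lemma \ref{l:alg}}\label{a:alg}
We work over the complex numbers. Call a polynomial $g$ \emph{$s$-simple} if at every point
its third derivative, viewed as a trilinear form, has border rank at most $6s$. Among
polynomials of bounded degree this condition is Zariski closed. It is preserved by scaling
$g$ and by linear changes of variables.

\paragraph{Step 1: $\bar f$ is $s$-simple.}
Expand every value in the computation of $f$ around a fixed point, and write $g_i$ for the
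part of degree $i$ of a value $g$. If the $j$th multiplication has factors $g$ and $g'$, put
$q_j=g_1g_1'$. We have
\[
(gg')_2=g_0g_2'+g_2g_0'+q_j,\qquad (gg')_3=g_0g'_3+g_3g_0'+g_1g_2'+g_2g_1'.
\]
By induction, every quadratic part is a linear combination of $q_1,\dots,q_s$, and every
cubic part equals $\sum_jq_j\ell_j$ for some linear forms $\ell_j$. The third derivative of
a product of three linear forms has rank at most $6$. So $f$ is $s$-simple, and so is
$\bar f(\Z)=\lim_{t\to\infty}t^{-\deg f}f(t\Z)$.

\paragraph{Step 2: passing to a product of pivots.}
Consider the nonzero homogeneous polynomials of degree $\deg f$ that are $s$-simple and
divisible by $\det$, up to scaling. They form a projective variety, which contains $\bar f$.
It is invariant under $g(\Z)\mapsto g(\G\Z\Hb)$, for invertible lower triangular $\G$ and
upper triangular $\Hb$.

Borel's fixed point theorem states that a connected solvable linear algebraic group acting on
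a nonempty projective variety has a fixed point \citep[Theorem 10.4]{borel}. So some $g$ in
the variety satisfies $g(\G\Z\Hb)=\chi(\G,\Hb)\,g(\Z)$ for a character $\chi$. A character of
this group is a Laurent monomial in the diagonal entries of $\G$ and $\Hb$. The products
$\G\Hb$ are dense, so $g(\I)\ne0$, and we normalize $g(\I)=1$.

It follows that $g(\diag(p))=\prod_jp_j^{c_j}$ for some integers $c_j$. Every $c_j$ is at
least $1$, because $\det$ divides $g$. A matrix $\Z$ near $\I$ factors as $\G\diag(p)\Hb$,
where $\G$ and $\Hb$ have unit diagonal and the $p_j$ are the pivots of Gaussian elimination.
For such matrices, $g(\Z)=\prod_jp_j^{c_j}$.

\paragraph{Step 3: finding matrix multiplication.}
For small $m\times m$ matrices $\A,\B,\C$, let
\[
\Z=\begin{bmatrix}\I&\A&0\\0&\I&\B\\\C&0&\I\end{bmatrix},
\]
extended by an identity block to size $d\times d$. Eliminating the first two blocks gives
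pivots equal to $1$, and leaves $\I+\C\A\B$ as the third block. Its $j$th pivot is
$1+(\C\A\B)_{jj}$, up to terms of degree at least six. Therefore
\[
g(\Z)=1+\sum_{j=1}^mc_{2m+j}\,(\C\A\B)_{jj}+\text{terms of degree at least six}.
\]
Restrict the three arguments of the third derivative of $g$ at $\I$ to the entries of $\A$,
$\B$ and $\C$, respectively. The result is the displayed sum. Since all $c_j$ are nonzero,
rescaling the rows of $\C$ turns it into $\tr(\A\B\C)$. This form thus has border rank at
most $6s$, and Fact~\ref{f:bini} gives $6s\ge m^\omega$.\qed

\end{document}
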